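# Maximum separation of aircraft with one arrival interval each in O(N log N log log N) time

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper gives a near-linear algorithm for an aircraft scheduling problem of Bayen, Tomlin, Ye and Zhang. Each of $N$ aircraft must arrive within one time interval, the order of arrival is free, and the smallest separation between two arrivals is to be maximized. For integer data of range $L$, those authors solve the problem in time $O(N^2\log N\,(N+\log L))$. The best bound independent of $L$ that we know of in later work is $O(N^2\log N)$. We compute the exact optimum and an optimal schedule deterministically in time $O(N\log N\log\log N)$, for arbitrary real data. The model is the real RAM with $O(\log N)$-bit integer words and no floor operation on reals. In this model the problem requires $\Omega(N\log N)$ time, so the algorithm is optimal up to a factor $O(\log\log N)$.

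## 1 INTRODUCTION

### 1.1 Origins of the problem

A controller can advance or delay an inbound aircraft only within certain limits. The largest spacing compatible with these limits measures how much margin the arrival flow has over the spacing required by the airport. Bayen, Tomlin, Ye and Zhang [1] wrote this question as a mixed integer linear program. Their main theorem solves it exactly when each aircraft has a single interval of possible arrival times. For integer data of range $L$, the running time is $O(N^2\log N\,(N+\log L))$.

The same question arises in two other settings. In scheduling, it asks for the largest common length at which jobs with given windows of starting times fit on one machine. In computational geometry, it is the problem of *distant representatives* for intervals on a line.

### 1.2 Complexity of the problem, related work

Testing a given separation is a scheduling problem with equal processing times, solved in polynomial time by Simons [13] and Carlier [5]. Garey, Johnson, Simons and Tarjan [9] reduced the time to $O(N\log N)$. Bisection around their test gives $O(N\log N\log(NL))$ for the optimization problem with integer data.

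For bounds independent of $L$, Biedl, Lubiw, Naredla, Ralbovsky and Stroud [4] record $O(N^3\log N)$. They remark that they can obtain $O(N^2\log N)$, and that they know of no published improvement. Linear time is known when the order of arrival is prescribed [10, 3].

Our bound of $O(N\log N\log\log N)$ is asymptotically smaller than all of these free-order optimization bounds, for every $L$. The algorithm makes $O(\log N)$ feasibility tests, so each test must take less time than comparison sorting. Two ingredients make this possible.

1. On polynomially bounded integers, feasibility can be decided in time $O(N\log\log N)$. The test reformulates the forbidden-region method of [9]. The idea of grouping times by their residues also comes from that paper.
2. Every comparison with the optimum reduces to such integer tests, in amortized time $O(N\log\log N)$. The reduction needs only an approximate order of the residues. An attempt that is too coarse to give an answer reveals part of the true order, and this happens only $O(\log N)$ times.

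The outer search is Cole's version [6] of Megiddo's parametric search [12]. The use of approximate orders is inspired by slope selection [7], and we compute them with Matoušek's simplicial partitions [11].

Section 2 states the problem and reduces it to a search among lines. Section 3 proves the main theorem. Section 4 gives the lower bound, and Section 5 lists open problems. The Appendix contains the integer test.

## 2 PROBLEM FORMULATION

Given real intervals $[a_i,b_i]$ for $i=1,\dots,N$, with $N\ge2$, we seek the optimum $\Delta^*$ of

$$\begin{array}{lll}\textbf{max:}&\Delta&\\ \textbf{s.t.:}&a_i\le t_i\le b_i& i\le N\\ &|t_i-t_j|\ge\Delta& j<i\le N.\end{array}\tag{1}$$

Let $E$ be the set of distinct endpoints, so $|E|\le 2N$. If two intervals are the same single point, then $\Delta^*=0$. Sorting detects this case, and we exclude it. We also assume $N\ge16$, since smaller instances can be solved by enumerating the orders.

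Arithmetic and comparisons on reals have unit cost, as do the usual word operations on $O(\log N)$-bit integers. There is no floor operation on reals. A real of absolute value $N^{O(1)}$ is rounded by binary search, in time $O(\log N)$. Up to $O(N)$ integers of absolute value $N^{O(1)}$ can be radix sorted in time $O(N)$.

We call TEST the algorithm of the Appendix. Suppose that the endpoints and the separation are integers bounded by $N^{O(1)}$. Then TEST decides feasibility in time $O(N\log\log N)$. If the answer is yes, it can produce a feasible order in time $O(N\log N)$.

### 2.1 Fixed arrival order

An order $\pi$ is *feasible for* $\Delta>0$ if the aircraft can arrive in that order with separation at least $\Delta$. The next lemma is Theorem 1 of [1].

**Lemma 1.** *The order $\pi$ is feasible for $\Delta$ if and only if*

$$b_{\pi(j)}-a_{\pi(i)}\ge (j-i)\Delta\qquad\text{for all } i\le j.\tag{2}$$

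*Proof.* Necessity follows by adding consecutive separations. For sufficiency, set

$$t_{\pi(1)}=a_{\pi(1)},\qquad t_{\pi(j)}=\max\{a_{\pi(j)},\,t_{\pi(j-1)}+\Delta\}.\tag{3}$$

Then $t_{\pi(j)}=\max_{i\le j}\,(a_{\pi(i)}+(j-i)\Delta)\le b_{\pi(j)}$. □

Thus the feasible orders depend only on which inequalities $b-a\ge k\Delta$ hold, for $a,b\in E$ and $0\le k<N$. Moreover, $\Delta^*=(b-a)/k$ for some $a,b\in E$ and $1\le k<N$.

### 2.2 Transformation into integer scheduling problems

Put $\varepsilon=N^{-8}$.

**Lemma 2.** *In time $O(N\log N\log\log N)$, the instance can be replaced by one with the same optimal orders, whose optimum is a known positive multiple of the original one. For the new instance we also obtain a number $\Delta_0$ with $|\Delta^*-\Delta_0|\le2\varepsilon$, and integers $0\le k_e\le N^5$ for $e\in E$, such that*

$$0<e-k_ex<x<N^3\qquad\text{for all } e\in E,\ \ x\in J_0:=[\Delta_0-3\varepsilon,\Delta_0+3\varepsilon].\tag{4}$$

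*Proof.* **Scale.** A *gap* is the stretch between two consecutive endpoints. Call a length $g$ *safe* if shrinking all gaps shorter than $g$ to zero does not turn two intervals into the same single point. The smallest gap length is safe, and safety can be checked in linear time after sorting. Find the largest safe gap length $g$ by binary search.

Shrinking all gaps of length at most $g$ does collapse two intervals to one point. Hence $\Delta^*\le2Ng$.

For a lower bound, if $[a_i,b_i]$ contains a gap $[e,e']$ of length at least $g$, put $t_i=e+ig/(N+1)$. Otherwise put $t_i=a_i$. By safety, two times of the second kind have a gap of length at least $g$ between them. Hence $\Delta^*\ge g/(N+1)$.

Rescale so that $1\le\Delta^*\le B:=2N(N+1)$. Shorten every gap longer than $2NB$ to that length. For $\Delta\le2B$, this changes no inequality $b-a\ge k\Delta$ with $0\le k<N$. By Lemma 1 it preserves the optimum and the optimal orders. After a translation, $E\subseteq[0,N^5]$.

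**Approximation.** Round each interval outward to multiples of $\varepsilon$. The optimum of the rounded instance lies in $[\Delta^*,\Delta^*+2\varepsilon]$, since moving each arrival by at most $\varepsilon$ returns it to its original interval. Find the largest feasible multiple $\Delta_0$ of $\varepsilon$ for this instance, with $O(\log N)$ calls to TEST. Then $\Delta_0\ge1$ and $|\Delta_0-\Delta^*|\le2\varepsilon$.

**Translation.** Return to the unrounded endpoints. Their residues modulo $\Delta_0$ leave an empty arc of length at least $1/(2N)$. Translate $E$ by an amount in $[0,\Delta_0)$ that moves the middle of this arc to $0$. Every endpoint is now at distance at least $1/(4N)$ from $\Delta_0\mathbb Z$.

Set $k_e=\lfloor e/\Delta_0\rfloor\le N^5$. Since $3\varepsilon(N^5+1)<1/(4N)$ and $B+1<N^3$, we obtain (4). All the rounding and sorting takes time $O(N\log N)$. □

From now on we work with the instance of Lemma 2. To each endpoint we associate the line

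$$v_e(x)=e-k_ex.$$

On $J_0$, this is the residue of $e$ modulo $x$.

A *ranking* is a bijection $\rho:E\to\{0,\dots,|E|-1\}$. It *fits* an interval $[x',x'']\subseteq J_0$ if, whenever $\rho(e)<\rho(f)$, there is some $y\in[x',x'']$ with $v_e(y)<v_f(y)$. The point $y$ may depend on the pair.

Let $I_\rho$ be the integer feasibility problem with separation $2N$ in which each endpoint $e$ is replaced by $2Nk_e+\rho(e)$.

**Lemma 3.** *Let $\rho$ fit $[x',x'']$. Every order feasible for $x''$ is feasible for $I_\rho$, and every order feasible for $I_\rho$ is feasible for $x'$. In particular,*

$$I_\rho\text{ feasible}\Rightarrow x'\le\Delta^*,\qquad I_\rho\text{ infeasible}\Rightarrow\Delta^*<x''.$$

*Proof.* Fix $a,b\in E$ and an integer $k\ge0$. We have

$$b-a-kx=(k_b-k_a-k)\,x+v_b(x)-v_a(x).$$

The corresponding quantity in $I_\rho$ is $2N(k_b-k_a-k)+\rho(b)-\rho(a)$. If $k_b-k_a\ne k$, both have the sign of $k_b-k_a-k$, by (4) and $|\rho(b)-\rho(a)|<2N$.

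If $k_b-k_a=k$, then $v_b-v_a$ is nonincreasing. If it is nonnegative at $x''$, it is nonnegative on $[x',x'']$, so $\rho(b)\ge\rho(a)$. If it is negative at $x'$, it is negative on $[x',x'']$, so $\rho(b)<\rho(a)$.

Thus each inequality (2) passes from $x''$ to $I_\rho$, and from $I_\rho$ to $x'$. The case $k=0$ also shows that the intervals of $I_\rho$ are nonempty. □

## 3 SCHEDULING ALGORITHM

**Theorem 4.** *For arbitrary real intervals $[a_i,b_i]$, one per aircraft, the following deterministic algorithm returns the exact optimum of (1) and an optimal schedule. In the model of Section 2, its time complexity is $O(N\log N\log\log N)$.*

> **Scheduling algorithm**
>
> 1. Transform the instance by Lemma 2.
> 2. By parametric sorting, find the order of the lines $v_e$ immediately to the right of the unknown $\Delta^*$.
> 3. Set $\Delta^*:=\max\,(e-f)/(k_e-k_f)$, over pairs in which $e$ immediately precedes $f$ and $k_e>k_f$.
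> 4. Rank $E$ by $v_e(\Delta^*)$, breaking ties by increasing $k_e$. Run TEST on the resulting $I_\rho$ to obtain an order $\pi$.
> 5. Undo the scaling of $\Delta^*$, and apply (3) to $\pi$ and the original intervals.

Step 2 relies on the following proposition, proved in Sections 3.1–3.3.

**Proposition 5.** *Any $q$ adaptively chosen queries of the form "is $x\le\Delta^*$?" can be answered exactly in total time $O((q+\log N)\,N\log\log N)$.*

*Proof of Theorem 4.* **Convergence.** Write $b-a=k\Delta^*$ with $a,b\in E$ and $k\ge1$. By (4), $k_b-k_a=k$ and $v_a(\Delta^*)=v_b(\Delta^*)$. So at least two lines cross at abscissa $\Delta^*$.

In the order of step 2, the lines through this crossing point are consecutive, with decreasing $k_e$. Hence $\Delta^*$ is one of the quotients in step 3. Each of those quotients is the abscissa of a crossing that has already taken place, so it is at most $\Delta^*$. This justifies step 3.

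The ranking of step 4 fits $[\Delta^*-\eta,\Delta^*]$ for every small $\eta>0$. By Lemma 3, $I_\rho$ is feasible and $\pi$ is feasible for every such $\Delta^*-\eta$. By (2), $\pi$ is feasible for $\Delta^*$.

**Complexity.** We use Cole's theorem [6] in the following form. Suppose that each comparison between two of $n$ items is either immediate or is decided by comparing an unknown parameter with a number computable in constant time. Then the items can be sorted deterministically with $O(\log n)$ comparisons against the parameter and $O(n\log n)$ further time.

Here parallel lines are compared immediately. For $k_e>k_f$, the line $v_e$ precedes $v_f$ exactly when $(e-f)/(k_e-k_f)\le\Delta^*$. So step 2 makes $O(\log N)$ queries, and Proposition 5 bounds its time. Lemma 2 covers step 1, and the remaining steps take time $O(N\log N)$. □

### 3.1 Clusters and their indexes

Between queries we keep two objects:

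- a closed interval $J$ containing $\Delta^*$, initially $[\Delta_0-2\varepsilon,\Delta_0+2\varepsilon]$;
- an ordered partition of $E$ into *clusters*, initially the single cluster $E$.

The interval only shrinks, and clusters only split. The invariant is

$$e\text{ is in an earlier cluster than }f\ \Longrightarrow\ v_e<v_f\text{ on }J.\tag{5}$$

Let $\lambda=\lceil\log_2N\rceil$, $\sigma_0=\lambda^{14}$ and $\sigma_{i+1}=\lceil\sigma_i^{15/14}\rceil$. A cluster $C$ is *small* if $|C|<\lambda\sigma_0$. Otherwise it is *large*, and its *grain* $\sigma$ is the largest $\sigma_i$ with $\lambda\sigma_i\le|C|$. There are $O(\log\lambda)$ possible grains, and

$$\lambda\sigma\le|C|=O(\sigma^{8/7}).\tag{6}$$

Identify $e$ with the point $(k_e,e)$ of the plane. For fixed $x$, the value $v_e(x)$ is an affine function of this point, so its level sets are lines.

A line *crosses* a set of points if it meets their convex hull but does not contain them all. We use the following case of Matoušek's partition theorem [11].

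> Any $n$ points in the plane can be divided, deterministically and in time $O(n\log n)$, into *classes* of size $\Theta(\sqrt n)$ such that every line crosses $O(n^{1/4})$ classes.

We build an *index* for a large cluster $A$ when it is the initial cluster, or when its grain differs from that of the cluster it came from. Every later cluster $C\subseteq A$ of the same grain uses this index.

The index consists of a partition of $A$ into classes as above, with coordinates in each class. By (6) and $\sigma\ge\lambda^{14}$,

$$\begin{gathered}\text{there are }O(\sigma/\lambda^2)\text{ classes, and}\\ \text{the classes crossed by any one line contain }O(\sigma^{6/7})=O(\sigma/\lambda^2)\text{ points.}\end{gathered}\tag{7}$$

To define the coordinates, let $P$ and $Q$ be the lexicographically first and last points of a class. Let $R$ be a point of the class farthest from the line $PQ$. Every point of the class has the form

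$$P+\alpha(Q-P)+\beta(R-P),\qquad|\alpha|\le2,\quad|\beta|\le1.\tag{8}$$

If the class is collinear, take $\beta=0$ and $\alpha\in[0,1]$. Otherwise the choice of $R$ gives $|\beta|\le1$, and comparing first coordinates gives $|\alpha|\le2$.

Put $H=100N^{11}$. For each point we store $\alpha$ and $\beta$ rounded down to multiples $\bar\alpha,\bar\beta$ of $1/H$. They are held as integers, and cost $O(\lambda)$ time per point.

Indexed sets of the same grain are disjoint. Hence all indexes together have size $O(N\log\lambda)$ and take time $O(N\lambda\log\lambda)$ to build.

### 3.2 One round of a query

If $x\notin J$, the answer is immediate. Otherwise we perform the following round, and repeat it until it gives an answer. The *value* of a point $e$ means $v_e(x)$.

The round builds two rankings, $\rho^-$ and $\rho^+$. Both list the clusters in order. Within a large cluster, both list the cells of step (a) in order of value.

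**(a) Divide the large clusters into cells.** Let $C$ have grain $\sigma$, and let $m=\lfloor|C|/\sigma\rfloor-1$. For $l=1,\dots,m$, the *fence* $y_l$ is the $(l\sigma)$-th smallest value in $C$, counted with multiplicity. The fences define three kinds of cells:

- a *fence cell* for each distinct fence, holding the points of exactly that value;
- two *outer cells*, below $y_1$ and above $y_m$, each with fewer than $2\sigma$ points;
- an *inner cell* $(y_l,y_{l+1})$ whenever $y_l<y_{l+1}$, with fewer than $\sigma$ points.

An inner cell, even an empty one, has *weight* $\sigma$ and *width* $y_{l+1}-y_l$.

To compute the cells, first find the range of values of every class of every index. This takes time $O(N\log\lambda)$. Then, for each $C$, distribute its points among the classes of its index, and sort the ends of the class ranges. By (7) this takes time $O(|C|)$.

We can now count the points of $C$ with value at most a given $y$ in time $O(\sigma/\lambda^2)$, because only the crossed classes need to be opened. A binary search places $y_l$ at the lowest range end, or in $(y',y'']$ for two consecutive distinct range ends. Every point with value in $(y',y'')$ belongs to a class crossed by the level line at $(y'+y'')/2$. Linear-time selection among these points either finds $y_l$ or shows that $y_l=y''$. All the fences of $C$ therefore cost $O(|C|)$.

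Call a class *intact* if no fence line of $C$ crosses it. All its values, including those of its points outside $C$, then lie in the range of a single cell. One binary search among the fences places the whole class. By (7), the other classes contain $O(|C|/\lambda^2)$ points, which we place individually.

**(b) Sort part of the points exactly.** Put $W=N(\log_2\lambda)/\lambda$. Go through the inner cells of all clusters by decreasing width. *Mark* them until the marked weight is at least $W$ or no inner cell remains. There are $O(N/\sigma_0)$ inner cells, so this takes time $O(N)$. Each weight is at most $2N/\lambda$, so the marked cells contain $O(W)$ points.

Sort the small clusters, the outer cells, the marked cells and the fence cells by value. Break ties by increasing $k_e$ in $\rho^-$, and by decreasing $k_e$ in $\rho^+$. The costs are:

- $O(\log\lambda)$ per point for small clusters;
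- $O(\sigma\lambda)=O(|C|)$ for the outer cells of $C$;
- $O(W\lambda)$ for all marked cells;
- $O(N)$ for all fence cells, by one radix sort.

The total is $O(N\log\lambda)$.

If no inner cell is unmarked, then $\rho^-$ is complete, and it fits $[x-\eta,x]$ for every small $\eta>0$. By Lemma 3, $x\le\Delta^*$ exactly when $I_{\rho^-}$ is feasible. We call TEST and answer.

**(c) Sort the other points approximately.** Let $D>0$ be the smallest marked width, and put

$$\eta=D/N^{11},\qquad\gamma=\eta/100.$$

By (4), $D<N^3$. Thus $\eta<\varepsilon$ and $[x-\eta,x+\eta]\subseteq J_0$.

An unmarked inner cell $(y_l,y_{l+1})$ has width at most $D$. Its points therefore satisfy

$$w_e:=(v_e(x)-y_l)/\gamma\in(0,H).$$

We compute integers $\bar w_e$ with $|\bar w_e-w_e|\le7$. Points of classes that are not intact are rounded individually. For an intact class in the cell, the numbers $w_P,w_Q,w_R$ also lie in $(0,H)$. Round these three down, and for each point of the class that lies in $C$ set

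$$\bar w_e=\big\lfloor\bar w_P+\bar\alpha(\bar w_Q-\bar w_P)+\bar\beta(\bar w_R-\bar w_P)\big\rfloor.$$

This takes a constant number of word operations. By (8), the three terms have errors at most $1$, $3$ and $2$, and the floor adds at most $1$. By (7), the time for a cluster $C$ is $O(|C|)$.

Next, replace each $\bar w_e$ by the maximum of $\bar w_f$ over the points $f\le e$ of its cell with $k_f=k_e$. These points have $w_f\le w_e$, so the error remains at most $7$.

Finally, order the cell by $\bar w_e+50k_e$ in $\rho^-$ and by $\bar w_e-50k_e$ in $\rho^+$. Break ties by the order of $E$. Radix sorting performs these last two operations for all cells together in time $O(N)$.

**Lemma 6.** *The ranking $\rho^-$ fits $[x-\eta,x]$, and $\rho^+$ fits $[x,x+\eta]$.*

*Proof.* We treat $\rho^+$; the other case is symmetric. Let $\rho^+(e)<\rho^+(f)$.

If $e$ and $f$ lie in different clusters or different cells, then $v_e(x)<v_f(x)$, by (5) or by construction. If they were sorted together in (b), then $v_e<v_f$ at $x$ or immediately to its right.

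Suppose they lie in the same unmarked inner cell. If $k_e=k_f$, taking maxima and breaking ties as above ensures $e<f$. Then $v_e<v_f$ everywhere.

If $k_e\ne k_f$, put $y=x+\eta/2$. The key $\bar w_e-50k_e$ approximates $(v_e(y)-y_l)/\gamma$ within $7$, and likewise for $f$. Hence

$$v_e(y)-v_f(y)\le14\gamma<\eta/2.$$

The slope of $v_e-v_f$ is a nonzero integer. So this function is negative at $x$ or at $x+\eta$. □

**(d) Answer or refine.** Run TEST on both instances. If $I_{\rho^+}$ is feasible, answer $x\le\Delta^*$. If $I_{\rho^-}$ is infeasible, answer $x>\Delta^*$. These answers are correct by Lemmas 3 and 6.

In the remaining case, the same lemmas give $x-\eta\le\Delta^*<x+\eta$. Replace $J$ by $J\cap[x-\eta,x+\eta]$.

Each marked cell has width at least $D$ and fewer than $2N$ points. It therefore contains an open stretch of length at least $D/(2N)$ with no values in it. *Cut* its cluster at one such stretch, and give the cut the weight of the cell. On the new $J$, any difference $v_e-v_f$ departs from its value at $x$ by at most

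$$N^5\eta=D/N^6<D/(2N).$$

Thus (5) holds for the new clusters. Build the indexes that they require, and start another round with the same $x$.

### 3.3 Number of rounds

*Proof of Proposition 5.* Apart from building indexes, a round takes time $O(N\log\lambda)$. At most $q$ rounds end with an answer. Every other round makes cuts of total weight at least $W$. We bound the weight of all cuts ever made.

The *position* of a cut is the number of points before it in the ordered partition. It never changes afterwards. Consider a cut of weight $\sigma$ made in the cell $(y_l,y_{l+1})$ of $C$. The number of points of $C$ below it lies in

$$[\,l\sigma,\ (l+1)\sigma\,),\qquad1\le l\le m-1.\tag{9}$$

Since $m\sigma\le|C|-\sigma$, the cut is at least $\sigma$ positions from both ends of $C$.

Earlier cuts lie at or beyond those ends. So two cuts of weight $\sigma$ from different rounds, or from different clusters of one round, are at least $\sigma$ positions apart. Cuts made in the same cluster and round lie in different blocks (9). Hence any $\sigma$ consecutive positions contain at most two cuts of weight $\sigma$.

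These cuts therefore have total weight at most $2\sigma\lceil2N/\sigma\rceil\le8N$. Summing over the grains, all cuts weigh $O(N\log\lambda)$. The number of rounds without an answer is thus $O(N(\log\lambda)/W)=O(\lambda)$.

Adding the time $O(N\lambda\log\lambda)$ for the indexes gives a total of $O((q+\lambda)N\log\lambda)$. □

## 4 LOWER BOUND

The usual reduction from element distinctness shows how little room remains.

**Proposition 7.** *In the model of Section 2, every deterministic algorithm that solves (1) on all real inputs takes time $\Omega(N\log N)$ in the worst case.*

*Proof.* For fixed $N$, the contents of the integer registers depend only on the outcomes of earlier comparisons. The algorithm therefore unfolds into an algebraic computation tree.

Take $a_i=b_i$ for all $i$. Then $\Delta^*>0$ exactly when the $a_i$ are distinct. Ben-Or [2] proved that every algebraic computation tree deciding this has depth $\Omega(N\log N)$. □

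## 5 OPEN PROBLEMS

For one interval per aircraft and a free order of arrival, the bounds are as follows.

| Method | Data | Time |
|---|---|---|
| Bayen, Tomlin, Ye, Zhang [1] | integer | $O(N^2\log N\,(N+\log L))$ |
| Bisection with the test of [9] | integer | $O(N\log N\log(NL))$ |
| Remark in [4] | independent of $L$ | $O(N^2\log N)$ |
| **Theorem 4** | real | $O(N\log N\log\log N)$ |
| Proposition 7 | real | $\Omega(N\log N)$ |

We do not know whether $O(N\log N)$ is attainable. The extra factor arises both in the predecessor searches of TEST and in the number of grains.

The result is asymptotic. The cited sorting and partition constructions have large constants, and we report no experiments.

With several intervals per aircraft, the feasibility problem is NP-complete [14], so Theorem 4 cannot extend to that case unless P = NP.

## APPENDIX

This Appendix describes TEST, a variant of the forbidden-region algorithm of [9] with time reversed, and proves it correct. The endpoints and the separation $p\ge1$ are integers. We call $a_i$ a *release time* and $b_i$ a *deadline*, and number the aircraft so that $b_1\le\dots\le b_N$. There is one variable $z(a)$ for each distinct release time $a$.

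> **Algorithm TEST**
>
> Set $Z_0:=-\infty$. For $j=1,\dots,N$:
>
> 1. For each release time $a\le b_j$ without a variable, create $z(a):=\max\{a,Z_{j-1}\}$.
> 2. Add $p$ to $z(a)$ for all $a\le a_j$.
> 3. Set $Z_j:=\max_a z(a)$. If $Z_j>b_j+p$, return *infeasible*.
> 4. Let $F_j$ be the open interval $(b_j,Z_j)$, empty if $Z_j\le b_j$. Raise each variable lying in a translate $F_j+qp$, $q\in\mathbb Z$, to the right end of that translate.
>
> Return *feasible*.

The translates in step 4 are disjoint, since $F_j$ has length at most $p$. The raising map is nondecreasing and leaves the maximum unchanged. The sequence $Z_j$ is nondecreasing.

Let $n_j(a)$ count the aircraft $i\le j$ with $a_i\ge a$. After step 2 of iteration $j$ we can write

$$z(a)=u(a)+p\,n_j(a),$$

where $u(a)$ is the initial value of the variable plus the raises it has received.

**Theorem 8 (after [9]).** *TEST answers correctly. When it returns feasible, a schedule can be constructed in time $O(N\log N)$.*

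*Proof.* **Case 1: a schedule exists.** Call a finite set $T$ *$j$-admissible* if its points are at least $p$ apart and include distinct arrival times for aircraft $1,\dots,j$.

We show by induction that iteration $j$ does not fail, and that at its end

$$t\ge Z_j\qquad\text{and}\qquad t\ge u(a)+p\,|T\cap[a,t)|\tag{10}$$

for every $j$-admissible $T$, every $t\in T$ with $t>b_j$, and every existing variable.

First consider the second inequality before step 4. For old variables, it holds by induction. For a new variable, every point of $T$ from $a$ onward is at least $\max\{a,Z_{j-1}\}=u(a)$. This is trivial for $j=1$, and otherwise follows from $a>b_{j-1}$ and induction. The separation of $T$ then gives the inequality.

Since $|T\cap[a,t)|\ge n_j(a)$, we get $t\ge z(a)$ for every $a$. Hence $t\ge Z_j$.

Replacing all points of $T$ beyond $b_j$ by the single point $b_j+p$ gives another $j$-admissible set. Applied to that set, the two inequalities give

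$$Z_j\le b_j+p,\qquad w:=u(a)+p\,|T\cap[a,b_j]|\le b_j+p.$$

So the iteration does not fail. If step 4 raises $u(a)$, then $w$ lies in a translate $F_j+qp$ with $q\le0$, and its new value is at most $Z_j$. The second inequality of (10) therefore still holds for the first point of $T$ beyond $b_j$. By separation it holds for the later points too.

**Case 2: TEST returns feasible.** Put $F=\bigcup_jF_j$. We assign arrival times from last to first. Let $t^+$ be the time most recently assigned, initially $+\infty$.

Choose the largest $t\notin F$ that is at most $t^+-p$ and at most the largest deadline of an unassigned aircraft. Among the unassigned aircraft with deadline at least $t$, give $t$ to one with the largest release time. With a heap and the sorted components of $F$, the whole construction takes time $O(N\log N)$.

The times are integers, are at least $p$ apart, and meet the deadlines. Suppose that an aircraft with release time $a$ receives a time $t_0<a$. Let $t_0<t_1<\cdots$ be the assigned times from $t_0$ on, followed by $+\infty$. Let $m\ge1$ be the least integer such that the aircraft at $t_0,\dots,t_{m-1}$ all have deadlines less than $t_m$. Let $j$ be the largest index among these $m$ aircraft.

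For $1\le l<m$, some aircraft at one of $t_0,\dots,t_{l-1}$ has deadline at least $t_l$, and so was a candidate for $t_l$. By induction on $l$, all $m$ aircraft have release time at least $a$. Thus $n_j(a)\ge m$.

Put $s_l=t_{l+1}-p$ for $l<m-1$, and $s_{m-1}=\min\{t_m-p,\,b_j\}$. When $t_l$ was chosen, some unassigned aircraft had deadline at least $s_l$. The choice of $t_l$ therefore gives

$$t_l\le s_l,\qquad t_l\notin F,\qquad(t_l,s_l]\subseteq F.\tag{11}$$

Let $U(y)$ be the value of $u(a)$ after all iterations $h$ with $b_h<y$, or its initial value if it has not been created by then. The function $U$ is nondecreasing and at least $a$. For $l\ge0$,

$$U(b_h)+lp>b_h\ \Longrightarrow\ U(y)+lp\ge Z_h\quad\text{for all }y>b_h.\tag{12}$$

Indeed, if the variable exists in iteration $h$, step 4 leaves $u(a)+lp$ above $b_h$ and outside $F_h$. If it is created later, its initial value is at least $Z_h$.

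We claim that $U(y)+lp>y$ for every $l<m$ and every integer $y\in[t_l,s_l]$. We use induction on $l$, and then on $y$.

- For $y=t_0$, we have $U(t_0)\ge a>t_0$.
- For $y=t_l$ with $l\ge1$, the claim follows from the one at $s_{l-1}=t_l-p$, since $U$ is nondecreasing.
- For $y>t_l$, (11) gives an $h$ with $t_l\le b_h<y<Z_h$. The claim at $b_h$, together with (12), gives $U(y)+lp\ge Z_h>y$.

When $Z_j$ is computed, the variable exists and $u(a)\ge U(b_j)\ge U(s_{m-1})$. Hence

$$Z_j\ge U(s_{m-1})+mp>s_{m-1}+p=\min\{t_m,\ b_j+p\}.$$

But $Z_j\le b_j+p$, because the iteration did not fail. Also $Z_j\le t_m$, because $t_m>b_j$ and $t_m\notin F_j$. This contradiction shows that all release times are met. □

**Theorem 9.** *If the endpoints and $p$ are integers of absolute value $N^{O(1)}$, TEST can be implemented deterministically in time $O(N\log\log N)$.*

*Proof.* Radix sort the endpoints, and also their residues modulo $p$. We use two data structures, each with amortized cost $O(\log\log N)$ per operation.

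- A van Emde Boas tree [8] supports insertion, deletion, predecessor and successor on $O(N)$ ranks, after $O(N)$ initialization.
- A union-find structure with additive offsets [15] stores numbers in disjoint groups. It can read a number, merge two groups, and add a constant to a whole group.

**Finding the maximum.** Suppose that $a<a'$ and $z(a)\ge z(a')$. This inequality persists, since every addition to $z(a')$ also applies to $z(a)$, and raising is monotone. We may then *retire* $a'$ without changing any $Z_j$.

Keep the unretired release times in a van Emde Boas tree. We maintain that $z$ is nondecreasing along this list. New variables are appended in increasing order, and steps 1 and 4 preserve the property.

For each listed $a$, with successor $a^+$, store the number $d(a)$ of processed aircraft whose release time lies in $[a,a^+)$. For the last element, take $a^+=+\infty$. Then

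$$z(a)-z(a^+)=u(a)-u(a^+)+p\,d(a)$$

for consecutive elements, and the last element has $z(a)=u(a)+p\,d(a)$.

In step 2, find the last listed $a\le a_j$ and increment $d(a)$. Such an $a$ exists because the first release time is never retired. While the successor of $a$ has a smaller value, retire it and add its count to $d(a)$. The last element now gives $Z_j$. Each release time is retired at most once.

**Raising.** By induction, every $u(a)$ and every $Z_j$ with $j\ge1$ is congruent modulo $p$ to a release time. Group all numbers $u(a)$ by residue in the union-find structure. Keep the ranks of the occupied residues in a second van Emde Boas tree.

If $F_j$ is nonempty, step 4 affects exactly the groups whose residues lie in the open circular arc from $b_j$ to $Z_j$. Enumerate them by successor queries. Add to each group the amount that brings its residue to that of $Z_j$, and merge it into the group of $Z_j$.

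That group already exists, so every enumerated group disappears. At most $N$ groups are ever created. The whole algorithm therefore makes $O(N)$ data structure operations. □

As an illustration, take Carlier's example as reproduced in [1]. With $p=5$, its intervals of starting times are

$$[9,15],\ [7,17],\ [10,18],\ [24,25],\ [0,27],\ [2,30].$$

TEST computes $Z_1,\dots,Z_6=14,17,22,29,29,34$. Thus $F=(18,22)\cup(25,29)\cup(30,34)$. The construction of Theorem 8 gives these six aircraft the times $13,8,18,25,3,30$.
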